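# The symmetrized Blest coefficient given Kendall's tau and Spearman's rho: the exact range on most of the $(\tau,\rho)$-region

Claude

*Autonomous unpublished manuscript*

## Abstract

Rockel recently found the sharp bounds for the symmetrized Blest coefficient $\eta$ at a given value of Spearman's rho. How much do they improve when Kendall's tau is known too? We prove that every copula satisfies $|\eta-\rho|\le(1-S)(1-\rho)$ for an explicit piecewise algebraic function $S$ of $\tau$ and $\rho$. If $\rho\le1-(1-\tau)^{3/2}/\sqrt2$, which describes about 85% of the $(\tau,\rho)$-region by area, every value of $\eta$ allowed by this inequality is attained. On the remaining part we do not determine the range, but we show that it can consist of just two points. We also prove that, at every value of $\tau$, the smallest possible $\eta$ equals the smallest possible $\rho$. This settles the lower boundary of the $(\tau,\eta)$-region. The proofs combine a variational argument with Razborov's theorem on triangles in graphs.

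## 1 Introduction

Suppose that two rankings have a given Spearman correlation, and that we want them to agree as well as possible on the leading places. Then we should confine all disagreement to a short block at the end of the list, and reverse that block. A reversal, however, uses many discordant pairs. If Kendall's tau allows fewer of them, the disagreement has to spread towards the leading places. This paper computes how far it has to spread.

For a bivariate copula $C$ and $(U,V)\sim C$, Spearman's rho and the symmetrized Blest coefficient are
$$\rho=1-6\,\mathbb E[(U-V)^2],\qquad \eta=1-6\,\mathbb E[(U-V)^2(2-U-V)].$$
The latter goes back to Blest [1], Genest and Plante [5], and Pinto da Costa and Soares [8]. Kendall's tau is denoted by $\tau$, and $M$ and $W$ are the comonotonicity and countermonotonicity copulas. We write
$$I=\frac{1-\tau}2,\qquad J=\frac{1-\rho}2,\qquad K=\frac{1-\eta}2,$$
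so that $I$ is the probability that two independent observations are discordant.

Two known exact regions form our starting point. Rockel [11, Thm. 1.1] proved that the $(\rho,\eta)$-region is given by
$$J^{4/3}\le K\le 2J-J^{4/3}.\tag{1}$$
Schreyer, Paulin and Trutschnig [12] determined the $(\tau,\rho)$-region, completing work of Daniels [2] and of Durbin and Stuart [3]. To state their result, let $0<I<m^2$. There are a unique integer $n\ge2$ and unique numbers $r\ge s>0$ with
$$(n-1)r+s=m,\qquad (n-1)r^2+s^2=m^2-I.\tag{2}$$
Put
$$G(m,I)=m^3-(n-1)r^3-s^3,$$
and extend $G$ by $G(m,0)=0$ and by $G(m,I)=m^3$ for $I\ge m^2$. With $\Phi(\tau)=1-2G(1,\frac{1-\tau}2)$, the $(\tau,\rho)$-region is
$$\Omega=\{(\tau,\rho)\in[-1,1]^2:\ \Phi(\tau)\le\rho\le-\Phi(-\tau)\}.$$

Further regions involving $\eta$ appear in [10, 11], and regions for triples of unweighted coefficients in [4, 7]. The relation between $\eta$ and $\tau$ is listed as open in [11, Sec. 6.2].

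For $(\tau,\rho)\in\Omega\setminus\{(1,1)\}$, define the *width* $S=S(\tau,\rho)\in(0,1]$ as the unique solution of
$$G(S,I)=J,\tag{3}$$
and put $S(1,1)=0$. Let
$$\Omega_1=\bigl\{(\tau,\rho)\in\Omega:\ \rho\le1-(1-\tau)^{3/2}/\sqrt2\bigr\},$$
which is the part of $\Omega$ where $J\ge I^{3/2}$.

**Theorem 1.1 (Exact $(\tau,\rho,\eta)$-region over $\Omega_1$).** *Every copula satisfies*
$$|\eta-\rho|\le\bigl(1-S(\tau,\rho)\bigr)(1-\rho).\tag{4}$$
*Conversely, if $(\tau,\rho)\in\Omega_1$ and $\eta$ satisfies (4), then the triple $(\tau,\rho,\eta)$ is attained by a shuffle of $M$.*

Inequality (4) reads $SJ\le K\le(2-S)J$, and it strengthens both earlier results. First, $S\ge J^{1/3}$, with strict inequality exactly when $J>I^{3/2}$. In that case both bounds in (1) are strictly improved, and no further improvement is possible. Second, the inequality of [12] is $J\le G(1,I)$. The theorem says that the length $1$ of the ranking may be replaced there by the ratio $K/J$.

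For example, if $\rho=\frac12$, then (1) allows values of $\eta$ from about $0.31$ to about $0.69$. If also $\tau=\frac35$, then $S=\frac56$, and the exact range is $[\frac5{12},\frac7{12}]$. The areas of $\Omega_1$ and $\Omega$ are approximately $0.977$ and $1.154$.

Our second result concerns $\tau$ and $\eta$ alone. Although $\eta$ can lie well below $\rho$, the two coefficients have the same sharp lower bound.

**Theorem 1.2 (Lower boundary of the $(\tau,\eta)$-region).** *Every copula satisfies*
$$|\eta-\rho|\le\rho-\Phi(\tau),\tag{5}$$
*and the right-hand side cannot be multiplied by a constant smaller than one. Moreover, $\min\{\eta(C):\tau(C)=t\}=\Phi(t)$ for every $t\in[-1,1]$.*

Theorem 1.1 also has two simple consequences.

**Corollary 1.3.** *Every copula satisfies*
$$(1-\rho)^2\le\tfrac32(1-\tau)(1-\eta)\qquad\text{and}\qquad|\eta-\rho|\le\tfrac38(1-\tau).$$
*Both constants are best possible.*

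In the proofs we regard discordant pairs as the edges of a graph. We express $\eta-\rho$ through triples of points that lie entirely below or above a fourth point. Razborov's triangle theorem [9] then gives Theorem 1.2 quickly. His theorem was applied to pattern densities of permutations in [6]. Theorem 1.1 is harder, because a coupling need not be confined to a block of length $S$. We take a minimal counterexample and differentiate at its highest point. Differentiating at an extremal configuration is a standard device, used in particular in [9]. The reduction to straight shuffles and the extremal building blocks come from [12], and the reflected coordinates come from [10, 11].

Section 2 contains the counting identities. Sections 3 and 4 prove Theorems 1.2 and 1.1, respectively. Section 5 shows that the ranges outside $\Omega_1$ need not be intervals. The appendix checks the elementary inequalities used in Section 4.

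## 2 Notation and preliminaries

A *coupling of mass $m$* is a measure $\gamma$ on $[0,m]^2$ whose two marginals are Lebesgue measure. A copula is represented by the law of $(1-U,1-V)$, which has mass one. We write $|A|=\gamma(A)$, and integrals are taken with respect to $\gamma$ unless stated otherwise.

For $q=(x,z)$, let $D_q=[0,x)\times[0,z)$ be the set of points below $q$, and let $H_q=(x,m]\times(z,m]$ be the set of points above $q$. The remaining points form the set $N_q$ of points discordant with $q$. Horizontal and vertical lines are null sets, so ties can be ignored. The rank sum of $q$ is
$$w(q)=x+z=2|D_q|+|N_q|=m+|D_q|-|H_q|.$$
We extend $I,J,K$ to arbitrary mass by
$$I=\int|N_q|,\qquad J=3\int(x-z)^2,\qquad K=3\int(x-z)^2(x+z).$$
Under rescaling of the coupling they are homogeneous of degrees $2$, $3$ and $4$.

For a Borel set $A$, let $I(A)$ be the measure of the ordered discordant pairs in $A$. Let $P_j(A)$ be the measure of the ordered triples in $A$ that contain exactly $j$ discordant pairs, and put $J(A)=P_2(A)+P_3(A)$. We write $P_j$ when $A$ is the whole square.

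The first two parts of the next lemma are the counting identities behind the inequalities of [2, 3], see also [12, Lem. 3.2]. The third part brings in $K$.

**Lemma 2.1 (Counting identities).** *For every coupling of mass $m$ and every Borel set $A$:*

(a) $J=P_2+P_3$ *and* $3|A|\,I(A)-2J(A)=P_1(A)+P_3(A)$. *In particular,* $J(A)\le\frac32|A|\,I(A)$.

(b) $\int|N_q|^2=2mI-J-\frac23P_1$ *and* $P_1=3\int\bigl(I(D_q)+I(H_q)\bigr)$.

(c) $mJ-K=\int\bigl(J(D_q)-J(H_q)\bigr)$.

*Proof.* If exactly one pair of a triple is discordant, then the third point lies above both others or below both others, by transitivity. This gives the formula for $P_1$. Expanding the square and sorting the triples by type, it also gives
$$3\int_A\bigl(|D_q\cap A|-|H_q\cap A|\bigr)^2=P_0(A)+P_1(A)=|A|^3-J(A).\tag{6}$$
The marginals yield $J+3\int(w-m)^2=m^3$, so (6) for the whole square shows $J=P_2+P_3$. The rest of (a) and (b) follows from the double counts
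$$3|A|\,I(A)=P_1(A)+2P_2(A)+3P_3(A),\qquad 3\int|N_q|^2=P_2+3P_3.$$

For (c), the function
$$(w-m)^3+3(x-z)^2(w-m)=4(x-\tfrac m2)^3+4(z-\tfrac m2)^3$$
has integral zero. Hence $mJ-K=\int(|D_q|-|H_q|)^3$. Write $q<q'$ if $q\in D_{q'}$, and then put $B=|H_q\cap D_{q'}|$. By (6),
$$\int\bigl(|D_q|^3-J(D_q)\bigr)=3\iint_{q<q'}(|D_q|-B)^2,$$
$$\int\bigl(|H_q|^3-J(H_q)\bigr)=3\iint_{q<q'}(B-|H_{q'}|)^2.$$
The integrals of $|D_q|B$ and $B|H_{q'}|$ both measure the increasing chains of four points. The difference of the right-hand sides is therefore $3\int(|D_q|^2|H_q|-|D_q||H_q|^2)$. Rearranging proves (c). ∎

A *straight shuffle* is a coupling supported on finitely many segments of slope one whose projections onto either axis tile $[0,m]$. The length of a segment means its mass. For a fixed arrangement of the segments, $I,J,K$ are polynomials in their lengths. Straight shuffles are dense among copulas, see [12, Sec. 2], and $\tau,\rho,\eta$ are continuous under uniform convergence.

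Following [12], the *prototype* for $(m,I)$ is the straight shuffle with $n$ mutually discordant segments of lengths $r,\dots,r,s$ as in (2). It has the prescribed value of $I$, and it satisfies $P_1=0$ and $J=G(m,I)$. On each segment, $x-z$ is constant and $x+z$ has mean $m$. Thus $K=mJ$ for a prototype.

**Lemma 2.2 (The function $G$).** *The function $G$ is continuous, and it is strictly increasing in $m$ when $I>0$. For $0<I<m^2$, put*
$$G_m=3(m-r)(m-s)=3I-3(n-1)rs,\qquad G_I=\tfrac32(r+s).\tag{7}$$
*These are the partial derivatives of $G$ if $s<r$. In all cases,*
$$G(m',I')\le G(m,I)+G_m(m'-m)+G_I(I'-I)+o(|m'-m|+|I'-I|).\tag{8}$$

*Proof.* We have $G(m,I)=m^3f(I/m^2)$, where $f=G(1,\cdot)$ is continuous. The value $n$ in (2) corresponds to $1-\frac1{n-1}<I/m^2\le1-\frac1n$. Differentiating (2), and using $\ell^2=(r+s)\ell-rs$ for $\ell\in\{r,s\}$, gives (7). At the junction $1-\frac1n$, the slope of $f$ drops from $\frac3n$ to $\frac3{2n}$. So (8) holds there too. ∎

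Razborov's theorem [9] states that, at a given edge density, the triangle density of large graphs is asymptotically minimized by a complete multipartite graph whose parts are equal, except for one that may be smaller. We use it in the following form.

**Lemma 2.3 (Triangle bound).** *Define $I$ and $P_3$ as above for any finite measure of mass $m>0$ on the plane with atomless marginals. Then $P_3\ge3mI-2G(m,I)$. Moreover, there is $u\ge m/3$ with*
$$P_3\ge6u\bigl(u^2-mu+I/2\bigr).\tag{9}$$
*For a coupling, we have*
$$\tfrac12P_1\le G(m,I)-J.\tag{10}$$

*Proof.* Rescale to $m=1$, and apply Razborov's theorem to the discordance graph of a large independent sample. The extremal graph is that of the prototype, whose triangle density is $3I-2G(1,I)$ by Lemma 2.1(a). This proves the first claim, and the same lemma gives (10).

For (9), take $u=\frac12$ if $I\le\frac12$, so that the right-hand side is nonpositive. If $\frac12<I\le\frac23$, take $u=r$. The right-hand side is then $6r^2s$, the triangle density of the prototype. If $I>\frac23$, take $u=\frac13$. The Cauchy–Schwarz inequality gives $1-G(1,I)\ge(1-I)^2$, and hence $P_3\ge2I^2-I\ge I-\frac49$. ∎

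By (10), the width defined by (3) satisfies $S\le m$ for every coupling with $I>0$.

## 3 The lower boundary of the $(\tau,\eta)$-region

Inequality (10) is the bound of [12] with a remainder $P_1/2$. This remainder is large enough to absorb the difference between $\eta$ and $\rho$.

*Proof of Theorem 1.2.* For $m=1$, Lemma 2.1 and (10) give
$$|J-K|\le\int\bigl(J(D_q)+J(H_q)\bigr)\le\frac32\int\bigl(I(D_q)+I(H_q)\bigr)=\frac{P_1}2\le G(1,I)-J.$$
This is (5), and it implies $\eta\ge\Phi(\tau)$. The prototypes of mass one, together with $M$ and $W$, have $\eta=\rho=\Phi(\tau)$.

Finally, place a prototype with two segments on $[0,S]^2$, where $S<1$, and continue along the diagonal. Then $J=\frac32SI$, $K=SJ$ and $G(1,I)=\frac32I$. Consequently,
$$\eta-\rho=S\bigl(\rho-\Phi(\tau)\bigr)>0.$$
Letting $S\uparrow1$ shows that the constant in (5) is optimal. ∎

## 4 The exact $(\tau,\rho,\eta)$-region over $\Omega_1$

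The main step is the following inequality.

**Proposition 4.1.** *Every straight shuffle with $I>0$ satisfies $K\ge SJ$.*

The argument of Section 3 used only $|D_q|\le1$. We show that in a minimal counterexample the sets $D_q$ are much smaller, and then derive a contradiction from the triangle bound.

### 4.1 A minimal counterexample

Suppose that some straight shuffle has $K-SJ<0$. Let each segment length vary between zero and its original value. The function $K-SJ$, set to zero when $I=0$, is continuous on this box because $0\le SJ\le mJ$. Among its minimizers choose one of least mass, and discard the segments of length zero. Rescale so that $S=1$. This shuffle is fixed until the end of Section 4.4.

We have $I<1$, since otherwise $J=1$, and the homogeneous inequality $K\ge J^{4/3}$ from (1) gives $K\ge J$. Let $n,r,s$ be the parameters in (2) for the pair $(1,I)$. Thus
$$J=G(1,I),\qquad K<J,\qquad m=1+\delta\quad\text{with }\delta\ge0.$$
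Here $n$ counts the segments of the comparison prototype, not those of the counterexample. Define
$$y_0=\frac{J}{3(1-r)(1-s)},\qquad b=y_0(r+s),\qquad \alpha=1+y_0,\qquad y=\alpha-m=y_0-\delta.$$

Let $p$ be a point of the support with the largest rank sum. It is the upper endpoint of a segment, and $|H_p|=0$. Put
$$D=D_p,\qquad N=N_p,\qquad d=|D|,\qquad k=|N|=m-d.$$
We have $k>0$. Otherwise the segment of $p$ would lie on the diagonal at the top, and deleting it would reduce the mass without changing $I,J,K$.

Every point $q$ of the support lies weakly below a point $q'$ of the support with $|H_{q'}|=0$. Hence $|D_q|\le|D_{q'}|=w(q')-m\le d$. With $T=\int J(D_q)$, Lemma 2.1 and (10) now give
$$\delta J<mJ-K\le T\le\tfrac d2P_1\le d\,\bigl(G(m,I)-J\bigr).\tag{11}$$
In particular, $\delta>0$.

### 4.2 The first-order condition

Let $\mu$ be the measure of the concordant pairs in $D\times N$.

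**Lemma 4.2.** *We have $y>0$, $d<2y$, and*
$$J(D)\ge J-3y(m^2-d^2)+3bk+6y\mu,\tag{12}$$
$$(d-y)(d-y+2k)\le2(y^2-b).\tag{13}$$

*Proof.* Let $\partial$ denote differentiation with respect to the length of the segment ending at $p$.

*Step 1: minimality.* Shorten this segment by $\varepsilon$, and mark the new quantities by a subscript. Minimality gives $K_\varepsilon-S_\varepsilon J_\varepsilon\ge K-J$, and so
$$S_\varepsilon\le\frac{K_\varepsilon-K+J}{J_\varepsilon}=1-\varepsilon\,\frac{\partial K-\partial J}{J}+o(\varepsilon).$$
Insert this bound into $J_\varepsilon=G(S_\varepsilon,I_\varepsilon)$, use (8), and let $\varepsilon\downarrow0$. Since $\partial I=2k$, we obtain
$$\Lambda:=\partial K-\alpha\,\partial J+3bk\le0.$$
The quantities involved are polynomials, so we may compute $\Lambda$ by inserting a short piece at $p$. The new points lie above $D$ and are discordant with $N$.

*Step 2: counting triples.* Counting the new triples with at least two discordant pairs gives
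$$\partial J=3\bigl(k^2+2(kd-\mu)\bigr)=3(m^2-d^2-2\mu).$$
For the old points, the sets $D_q$ are unchanged and the sets $H_q$ can only grow. Lemma 2.1(c) therefore gives $\partial(mJ-K)\le J(D)$. It follows that
$$0\ge\Lambda\ge J-J(D)-y\,\partial J+3bk.$$
This is (12). Since $J\ge J(D)$, $\partial J\ge0$ and $bk>0$, it also shows $y>0$.

*Step 3: rank sums.* Expanding the cubes and using the marginals gives
$$K-\alpha J=\int(\alpha-w)^3-\int_0^m(\alpha-2t)^3\,dt.$$
Inserting a piece of length $\varepsilon$ raises $w$ by $\varepsilon$ on $N$ and leaves it unchanged on $D$. With $\zeta=w(p)-\alpha=d-y$, we get
$$\Lambda=(\zeta+k)^3-\zeta^3+3bk-3\int_N(\alpha-w)^2.\tag{14}$$

Let $q\in N$. No point of $D$ lies above $q$, so
$$w(q)\ge d+w_N(q),\qquad w_N(q):=2|D_q\cap N|+|N_q\cap N|.$$
Also $w(q)\le w(p)$. Writing $t_+=\max\{t,0\}$, we conclude that
$$|\alpha-w(q)|\le\max\{\zeta_+,\ y+k-w_N(q)\}.$$
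The function $w_N$ is the sum of the two coordinate ranks within $N$. Under the normalized measure on $N$, the variable $k-w_N$ is thus the average of two variables uniform on $[-k,k]$. By convexity, (14) and $\Lambda\le0$ imply
$$\zeta^2+\zeta k+\frac{k^2}3+b\le\frac1{2k}\int_{-k}^k\max\{\zeta_+,y+t\}^2\,dt.\tag{15}$$

If $\zeta\ge y$, the maximum is at most $\zeta+t_+$. The right-hand side is then at most $\zeta^2+\zeta k/2+k^2/6$, which is impossible. Hence $\zeta<y$, that is, $d<2y$. The integrand is now at most $(y+t)^2+\zeta^2\mathbf 1\{t<0\}$. So the right-hand side of (15) is at most $y^2+k^2/3+\zeta^2/2$, which gives (13). ∎

### 4.3 The cases $n=2$ and $n=3$

For $n=2$ we have $J=3rs$, and for $n=3$ we have $J=6r(r+s)^2$. In both cases $y_0=r+s$, so that $b=y_0^2\ge y^2$. Thus (13) gives
$$d\le y\le r+s.$$
If $n=2$, then $G(m,I)=\frac32mI=mJ$ and $d\le1$, contradicting (11).

Let $n=3$, so that $r+s=1-r$ and $r\ge\frac13$. Here (11) is not sufficient, and we apply the triangle bound to a reweighted measure.

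*Step 1: reweighting.* Put
$$h=\frac1T\int|D_q|\,J(D_q),\qquad c=1-h,\qquad \omega(q)=\frac{2\delta\,J(D_q)}{T}.$$
Then $0<h\le d$ and $c\ge r$. Lemma 2.1 and Jensen's inequality give
$$P_1\ge2\int_{\{|D_q|>0\}}\frac{J(D_q)}{|D_q|}\ge\frac{2T}h>\frac{2\delta J}h.\tag{16}$$
We have $0\le\omega\le2d^3/J\le(1-r)/(3r)<1$ and $\int\omega=2\delta$. So $\gamma'=(1-\omega)\gamma$ is a measure of mass $1-\delta$. Its discordant pairs have measure
$$I'=I-2\int\omega(q)\bigl(m-|D_q|-|H_q|\bigr)+\iint_{\text{discordant}}\omega(q)\omega(q').$$
Since $\omega\le1$, the term $2\int\omega(q)|H_q|$ is at least the integral of $\omega(q)\omega(q')$ over the concordant pairs. Therefore
$$I'\ge I-4\delta(m-h)+4\delta^2=I-4\delta c.$$

*Step 2: triangles.* Put
$$g_0(u)=u^3-u^2+\tfrac I2u,\qquad g(u)=g_0(u)+\delta u(u-2c).$$
By (2), we have $g_0'(r)=0$ and $g_0(r)=I/2-J/3$. Moreover, $g_0'\ge0$ on $[r,\infty)$.

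The function $g$ is convex on $[(1-\delta)/3,\infty)$, and $g'(r)\le0\le g'(c)$. Its minimum on this half-line is thus attained at some $u\in[r,c]$. As $\gamma'\le\gamma$, inequality (9) for $\gamma'$ yields $P_3\ge6g(u)$.

*Step 3: the contradiction.* The inequalities $g_0(u)\ge g_0(r)$, $g_0'(u)\ge0$ and $u\le c$ give
$$J/3\ge(1-u)(u^2+I/2),\qquad u^2+I/2\ge2u(1-u)\ge2uh.$$
Consequently,
$$\frac J{3h}-\frac I2\ge u^2+\frac{(u^2+I/2)(c-u)}h\ge u(2c-u).$$
Lemma 2.1(a) and (16) now imply
$$6g_0(r)=P_1+P_3-3\delta I>6\delta u(2c-u)+6g(u)=6g_0(u),$$
which is impossible.

### 4.4 The case $n\ge4$

By (7), $G(m,I)-J\le3I\delta$. Hence (11) forces $d>J/(3I)$. We show that the first-order condition leaves almost no room for such a value.

*Step 1: the parameters.* For $f=G(1,\cdot)$ and $\frac12<i<1$, the one-sided derivatives satisfy $f'(i)\le1\le f(i)/i$. So $f(i)/i$ is nonincreasing there. Since $I\le1-\frac1n$ and $f(1-\frac1n)=1-\frac1{n^2}$, we obtain
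$$\frac JI\ge1+\frac1n,\qquad d>\frac{n+1}{3n}.\tag{17}$$
The product $(1-r)(1-s)$ is concave in $s\in[0,\frac1n]$, and its smaller endpoint value is $(1-\frac1n)^2$. As $J\le1-\frac1{n^2}$, the number $e=y_0-\frac13$ is at most $\frac2{3(n-1)}$.

Homogeneity gives $G_m+2IG_I=3J$ at $(1,I)$, that is, $b=eJ/I$. Hence $e>0$ and $b\ge(1+\frac1n)e$. It follows that
$$1-2y_0+b\ge\frac{n-2}{3n},\qquad y_0^2+2y_0-2b\le\frac79+e\Bigl(e+\frac23-\frac2n\Bigr)<0.87.\tag{18}$$
For the last inequality, the middle expression is at most $\frac{70}{81}$ for $n=4$, at most $\frac{17}{20}$ for $n=5$, and at most $\frac79+\frac4{45}$ for $n\ge6$.

Inequality (13) can be written as $d(2m-d)\le\alpha^2-m^2-2b$. By (18),
$$2\delta(1+d)<0.87-d(2-d)<(0.64-d)(1.36-d).$$
Since $d<2y_0\le\frac{10}9$, we conclude that
$$d<0.64,\qquad\text{and}\qquad 3\delta\le0.64-d\quad\text{if }d\ge0.416.\tag{19}$$

*Step 2: a variance bound.* Put $\Delta=r-s$ and $\Theta=\int(|N_q|-1+r)^2$. For the prototype of mass one, this integral equals $s\Delta^2$. Applying Lemma 2.1(b) to both couplings gives
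$$\Theta=s\Delta^2+\delta\bigl(2I+(1-r)^2\bigr)-\tfrac23P_1.$$
Now $1-r\le I\le1-\frac1n$, and $P_1>2\delta J/d$ by (11). Together with (17), this yields
$$0\le\Theta\le s\Delta^2+\delta I\Bigl(3-\frac1n-\frac{4(n+1)}{3nd}\Bigr).\tag{20}$$

*Step 3: two bounds on $J(D)$.* Put $\varphi=3y_0(d-r)(d-s)$. Expanding (12) in $\delta$, dropping the nonnegative terms $3\delta^2(2-y_0+\delta)$, and using (18), we get
$$J(D)\ge\varphi+3\delta\Bigl(\frac{n-2}{3n}-d^2\Bigr)+6y\mu.$$
For $q\in D$, let $\kappa(q)=|D\setminus N_q|$. Then
$$d^3-J(D)\ge P_0(D)+\tfrac13P_1(D)=\int_D\kappa^2,$$
and by the Cauchy–Schwarz inequality,
$$\int_D\kappa+\mu=\int_D(m-|N_q|)\ge(r+\delta)d-\sqrt{d\Theta}.$$
Let $a\in[0,\frac12]$. We have $\kappa^2\ge2a\kappa-a^2$ and $6y>3d>1\ge2a$. Combining the last three displays gives
$$\varphi-d^3+3\delta\Bigl(\frac{n-2}{3n}-d^2\Bigr)+2a\bigl((r+\delta)d-\sqrt{d\Theta}\bigr)-a^2d\le0.\tag{21}$$

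**Lemma 4.3.** *Inequalities (17), (19), (20) and (21) imply $n=4$ and $d<\frac49$.*

The proof is given in the appendix.

*Step 4: the remaining case.* With $n=4$ and $d<\frac49$, inequality (20) gives $\delta I\le s\Delta^2$. Since $I\ge\frac23$ and $\Delta\le\frac13$, we have $0<\delta\le s\Delta/2$.

For $m'\in[1,m]$, put $\Delta'=(\Delta^2+m'^2-1)^{1/2}$. Then
$$\Delta\le\Delta'\le\Delta+\frac{\delta(2+\delta)}{2\Delta}\le\Delta+\frac{2s}3.$$
So (2) for $(m',I)$ is solved with four segments, by
$$r'=\frac{m'+\Delta'}4\ge r,\qquad s'=\frac{m'-3\Delta'}4\ge\frac s2.$$
By (7) and $r=(1-s)/3$, we have $G_m(m',I)\le3I-\frac32s(1-s)$. Furthermore,
$$3I=2+2s-4s^2,\qquad \tfrac94J=2+\tfrac34s-\tfrac34s^2-2s^3,$$
and hence
$$\tfrac94J-3I+\tfrac32s(1-s)=\tfrac14s(1-s)(1+8s)\ge0.$$
Thus $G(m,I)-J\le\frac94J\delta$. As $d<\frac49$, this contradicts (11) and completes the proof of Proposition 4.1. ∎

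### 4.5 Proofs of Theorem 1.1 and Corollary 1.3

*Proof of Theorem 1.1.* The case $(\tau,\rho)=(1,1)$ corresponds to $M$ and is trivial.

*The bounds.* By density and continuity, Proposition 4.1 gives $K\ge SJ$ for every other copula. The reflection $(x,z)\mapsto(1-x,1-z)$ preserves $I$ and $J$ and replaces $K$ by $2J-K$. Hence $SJ\le K\le(2-S)J$, which is (4).

*Attainment.* On $\Omega_1$ we have $J\ge I^{3/2}=G(\sqrt I,I)$, so $\sqrt I\le S\le1$. Take the prototype for $(S,I)$ if $S>\sqrt I$, and the countermonotone coupling of mass $S$ if $S=\sqrt I$. This block has the prescribed $I$ and $J$, and it has $K=SJ$.

Place the block on $[t,t+S]^2$, where $0\le t\le1-S$, and put the remaining mass on the diagonal. The values of $I$ and $J$ do not change, while $K=(S+2t)J$. As $t$ varies, $K$ runs through all of $[SJ,(2-S)J]$. ∎

*Proof of Corollary 1.3.* We have $J=G(S,I)\le\frac32SI$. This follows from Lemma 2.1(a) for the prototype if $I<S^2$, and it is immediate otherwise. Hence $J^2\le\frac32IK$, and
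$$|\eta-\rho|\le3S(1-S)I\le\tfrac34I.$$
A prototype with two segments on $[0,\frac12]^2$, continued along the diagonal, gives equality in both inequalities. ∎

## 5 Disconnected fibers and open problems

Outside $\Omega_1$, upper and lower bounds alone cannot describe the possible values of $\eta$.

**Proposition 5.1.** *Let $-1<\tau<0$ and $\rho=(3\tau+1)/2$. Then $\eta$ takes exactly the two values*
$$\rho\pm\tfrac12(1+\tau)\sqrt{-\tau}.$$

*Proof.* Reflect the second coordinate, which negates $\tau$ and $\rho$. The reflected coupling has $2J=3I$, so $P_1=P_3=0$ by Lemma 2.1(a). Almost every triple therefore has the same cyclic order in both coordinates. Integrating over the third point gives $x'-x\equiv z'-z\pmod1$ for almost every pair. Thus $z-x$ is constant modulo one.

The original coupling is consequently an ordinal sum of two copies of $W$, of lengths $a$ and $1-a$. For these couplings,
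$$\tau=-(1-2a)^2,\qquad \rho=\frac{3\tau+1}2,\qquad \eta-\rho=2a(1-a)(2a-1).$$
The two solutions $a$ of the first equation give the stated values. ∎

The exact range of $\eta$ over the rest of $\Omega\setminus\Omega_1$ is not determined here. On that set, (4) coincides with (1). We expect the extreme values to be attained by ordinal sums of copies of $W$, as is conjectured in [11] for the upper boundary of the $(\tau,\eta)$-region, which we have not treated.

## Appendix A. Proof of Lemma 4.3

In each case to be excluded, we show that the left-hand side of (21) is positive for a suitable $a$. Recall that $\frac13<d<0.64$.

*A lower bound for $\varphi$.* Let $j\in\{5,6\}$ and $n\ge j$. The logarithm of
$$\frac\varphi J=\frac{(d-r)(d-s)}{(1-r)(1-s)}$$
is concave as a function of $(r,s)$. The point $(r,s)$ lies in the triangle with vertices $(0,0)$, $(\frac1{j-1},0)$ and $(\frac1j,\frac1j)$. The quotient is smallest at the third vertex. The comparison with the first vertex is immediate, and the value at the second exceeds that at the third by
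$$\frac{(1-d)\bigl((j^2-3j+1)d-j+2\bigr)}{(j-2)(j-1)^2}>0.$$
Since $J\ge1-(j-1)^{-2}$, we obtain
$$\varphi\ge\tfrac{24}{625}(6d-1)^2\quad(n\ge6),\qquad \varphi\ge\tfrac{15}{256}(5d-1)^2\quad(n=5).$$
For $n\ge5$, inequality (19) also gives
$$d^3+3\delta\Bigl(d^2-\frac{n-2}{3n}\Bigr)\le Q:=\begin{cases}d^3,&d^2\le\frac15,\\[1mm] 0.64d^2+0.2d-0.128,&d^2>\frac15.\end{cases}$$

*The case $n\ge6$.* Take $a=0$. The function $(6d-1)^2/d^3$ increases on $[\frac13,\frac12]$. For $d^2\le\frac15$, this gives $\varphi/Q\ge27\cdot\frac{24}{625}>1$. For $d^2>\frac15$,
$$\varphi-Q\ge0.7424d^2-0.6608d+0.1664>0,$$
because the discriminant is negative.

*The case $n=5$.* Here $d>\frac25$ by (17). If $d\le\frac47$, then (20) gives
$$\Theta\le\frac{s(1-5s)^2}{16}\le\frac1{540},\qquad r-\sqrt{\Theta/d}\ge\frac15-\frac1{\sqrt{216}}>0.1319.$$
With $a=0.13$, the terms of (21) containing $a$ then sum to more than $0.017d$.

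The function $(5d-1)^2/d^3$ increases on $[\frac25,\frac35]$. For $d^2\le\frac15$, this gives $\varphi-Q\ge-0.085d^3\ge-0.017d$, which suffices. For $d^2>\frac15$,
$$\varphi-Q\ge\tfrac{15}{256}(5d-1)^2-0.64d^2-0.2d+0.128.$$
This convex quadratic exceeds $-0.001$ everywhere and is positive for $d\ge0.55$. So $a=0.13$ works for $d\le\frac47$, and $a=0$ works for $d>\frac47$.

*The case $n=4$ and $d\ge\frac49$.* Put $t=d-\frac14\in[\frac7{36},0.39]$ and $v=r-\frac14\in[0,\frac1{12}]$. Then $s=\frac14-3v$ and $\Delta=4v$. By convexity,
$$3y_0=1-8r+\frac2{1-r}\ge\frac53-\frac{40}9v,$$
and hence $\varphi\ge(\frac53-\frac{40}9v)(t-v)(t+3v)$.

Put $\theta=\frac34\bigl(\frac{11}4-\frac5{3d}\bigr)_+$. By (20) and $\sqrt{sd}\le s+d/4$,
$$\sqrt{d\Theta}\le\Delta(s+d/4)+\sqrt{d\delta\theta}.$$
With $a=\frac14$, the left-hand side of (21) is therefore at least
$$F(d)+v\,R(t,v)-3\delta\bigl(d-\tfrac12\bigr)\bigl(d+\tfrac13\bigr)-\tfrac12\sqrt{d\delta\theta},\tag{22}$$
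where
$$F(d)=\bigl(d-\tfrac14\bigr)\bigl(d-\tfrac5{12}\bigr)(1-d),$$
$$R(t,v)=\tfrac{10}3t-\tfrac{40}9t^2-\tfrac12+\bigl(1-\tfrac{80}9t\bigr)v+\tfrac{40}3v^2.$$
Minimizing over all real $v$ gives
$$R(t,v)\ge\tfrac{10}3t-\tfrac{40}9t^2-\tfrac12-\tfrac3{160}\bigl(1-\tfrac{80}9t\bigr)^2.$$
The right-hand side is concave, and it exceeds $-0.03$ at $t=\frac7{36}$ and at $t=0.39$. Hence $vR\ge-0.0025$.

The function $F$ increases on $[\frac49,0.64]$. For $d\ge\frac12$, inequality (19) gives
$$3\delta\bigl(d-\tfrac12\bigr)\bigl(d+\tfrac13\bigr)\le(0.64-d)\bigl(d-\tfrac12\bigr)\le0.0049.$$
Three ranges remain.

1. For $\frac49\le d\le\frac12$, we have $F>0.003$ and $\theta=0$, and the third term of (22) is nonnegative. So (22) exceeds $0.003-0.0025$.
2. For $\frac12\le d\le0.6$, we have $F>0.0104$ and $\theta=0$. So (22) exceeds $0.0104-0.0025-0.0049$.
3. For $0.6\le d<0.64$, we have $F>0.0256$, $\theta\le0.11$ and $\delta\le0.04/3$. Thus $\frac12\sqrt{d\delta\theta}<0.0154$, and (22) exceeds $0.0256-0.0025-0.0049-0.0154$.

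All three lower bounds are positive, contradicting (21). ∎
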